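# The Price of Freezing: Information Flow and How Much of a Network Continual Learning Must Rewrite

Claude

*Autonomous unpublished manuscript*

## Abstract

Many continual learning (CL) methods limit forgetting by freezing most of a network and training a small part of it on each task. We determine how small that part can be, in the worst case, when one network with $S$ bits of weights solves all $T$ tasks jointly.

First, we construct tasks that differ only by a few failed pixels, on which any learner that writes $B$ bits in total has average accuracy at most $B/(ST)+\gamma$, for any fixed $\gamma>0$. The bound holds for every architecture and training rule, even with unlimited replay and known task identity. Storing a separate network per task is therefore asymptotically optimal on these tasks, including the leading constant. We prove a similar obstruction for a linear layer on Gaussian data.

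Second, we identify what removes the obstruction. If at most $\Delta$ bits of task-specific information flow out of the layers frozen in advance, then the optimal budget for error $\epsilon$ is $\Theta(S\min\{T,\Delta/\epsilon\})$. If one-way functions exist, polynomial-time learners cannot attain this budget in general.

## 1 Introduction

A person who has mastered a skill can adjust to a small change in circumstances without learning the skill again. Much of continual learning rests on the hope that a neural network can do the same. Pruning-based methods [2], progressive networks [3], learned masks [4] and low-rank adapters [5] leave most of the model untouched and spend a few parameters on each task. Their purpose is to avoid catastrophic forgetting (CF) at a far lower cost than keeping one network per task.

Andle and Yasaei Sekeh [1] asked how the sparsity of task-specific training and the information flow through layers affect performance and forgetting. They studied the freezing of a given layer through local expansions of the loss. Chen, Papadimitriou and Peng [6] asked whether CL can be cheaper than learning each task separately, and proved a memory lower bound. That bound does not apply when old data can be replayed, or when the task identity is known at test time, as freezing methods usually assume. Two questions remain:

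1. *When a single network can solve all the tasks, how sparse can the training on each task be, and what is lost if it is sparser?*
2. *Which property of the information passing through the layers sets this limit?*

We answer both by counting the bits that a learner writes into its model. Our contributions are:

- An asymptotically exact worst-case trade-off between accuracy and the amount rewritten (Theorem 1).
- A proof that one dead pixel per task forces $\Omega(1)$ bits of rewriting per weight and task, already for a linear layer on Gaussian data (Theorem 2).
- A lower bound on forgetting in terms of sparsity, valid for every choice of freezing masks (Theorem 3).
- A replay-free learner whose budget is controlled by information flow, and a lower bound that matches it up to a universal constant (Theorems 4 and 5).
- A cryptographic barrier to making this learner efficient (Theorem 6).

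**Organization:** Section 2 defines the model. Section 3 states the theorems and outlines their proofs. Section 4 reviews related work, and Section 5 applies the bounds to existing methods. Sections 6 and 7 discuss scope and open questions. Complete proofs are in the appendices.

## 2 Problem Formulation

Tasks $\mathcal D_1,\dots,\mathcal D_T$ arrive in order. Each is the distribution of an input $X_t$ and a label $Y_t$ from one of $q\ge2$ classes.

*Notations:*

- $\mathrm{err}_t(F)=\Pr[F(X_t)\ne Y_t]$ is the error of a classifier $F$ on task $t$.
- A network has *size* $S$ if its trainable weights $\omega$ have at most $2^S$ settings. It may take the task index as an input, which allows task-specific heads.
- $F^{(l)}$ is the map computed by the first $l$ layers, and $F^{(0)}$ is the identity.
- $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ denote entropy, mutual information, relative entropy and total variation distance. We write $\log$ for $\log_2$.
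- $c$ and $C$ are positive universal constants whose values may change between statements.

**Definition 1 (Learner and Budget).** A learner starts from an arbitrary object $R$ that is independent of the tasks, such as a pretrained model and a random seed. At task $t$ it sees $\mathcal D_1,\dots,\mathcal D_t$ and chooses an update $u_t$, possibly using private randomness. Its *record* is $M_t=(u_1,\dots,u_t)$, and its classifier $F_t$ is determined by $(R,M_t)$. It has *budget* $B$ if, for each value of $R$, the record $M_T$ has at most $2^B$ possible values.

Given the task identity, such a learner can keep using $F_t$ on task $t$ forever, and so forgets nothing. Replay, computation and the size of $R$ are not charged. For a model with $W$ weights of $b$ bits each, the definition includes the following methods.

| Method | Budget at most |
|---|---|
| A separate size-$S$ network per task | $ST$ |
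| Prune and freeze, each weight owned by at most one task | $W(b+\log(T+1))$ |
| Any $k$ weights changed per task | $Tk(b+\log(eW/k))$ |
| An adapter or prompt with $k$ parameters per task | $Tkb$ |

**Definition 2 (Accuracy and Expected Forgetting).** Taking expectations over the tasks and the learner's randomness, set

$$\mathrm{Acc}=1-\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{err}_t(F_t),\qquad EO_t=\mathbb E\big[\mathrm{err}_t(F_{t+1})-\mathrm{err}_t(F_t)\big].$$

Each task is thus scored when it is learned. The quantity $EO_t$ matters for learners that use only their latest classifier.

**Definition 3 (Information Flow).** Suppose the first $l$ layers are frozen before the tasks arrive. Fix a reference input $X_{\rm ref}$, for example a draw from the pretraining distribution. The information flow of task $t$ out of layer $l$ is

$$\Delta_t^{(l)}=\mathrm{KL}\Big(\text{law of }F^{(l)}(X_t)\ \Big\|\ \text{law of }F^{(l)}(X_{\rm ref})\Big).$$

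By data processing, $\Delta_t^{(l)}$ does not increase with $l$. If the task is random and the reference is the average input law, then $\mathbb E\Delta_t^{(l)}$ is the mutual information between the task and one activation vector. This measure takes the place of the Pearson connectivity used in [1].

## 3 Continual Learning Performance Study

We first show that a sequence of very small changes can be as expensive as a sequence of unrelated tasks. We then derive the consequence for forgetting, and finally determine when savings are possible.

### 3.1 Performance Analysis

**Theorem 1.** *For every $\gamma\in(0,1)$ there are integers $q,m,S_0$ with the following property. For all $S\ge S_0$ and $T\le S/\log^2S$, there is a constant-depth ReLU network with $O(S)$ connections and at most $S$ trainable weights, all binary, and a random sequence of $T$ tasks with $q$ classes and binary pixels, such that:*

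*(a) Each task arises from the previous one by replacing at most $m$ randomly chosen pixels with fair coin flips.*

*(b) With probability at least $1-1/S$, one setting of the weights has zero error on all the tasks. Any classifier with zero error on task $t$ also has zero error on all earlier tasks.*

*(c) Every learner with budget $B$, whatever its architecture, satisfies*

$$\mathrm{Acc}\le \frac{B}{ST}+\gamma. \tag{1}$$

*For $q=2$ and $m=1$, the same holds for all large $S$ with (1) replaced by*

$$\mathrm{Acc}\le\frac12+3\sqrt{\frac{B}{ST}}. \tag{2}$$

For $B\le ST$, storing fresh networks for $\lfloor B/S\rfloor$ of the tasks gives accuracy at least $(1-1/S)\lfloor B/S\rfloor/T$. So (1) is asymptotically exact over the whole range of budgets.

The difficulty is not a shortage of capacity or memory. By (b), a learner that discards its network and fits the current task from scratch has zero error and zero forgetting, with $S$ bits and no replay. A learner that never overwrites needs about $T$ times as much space to match it.

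The tasks in Theorem 1 are built from parities, but the effect also occurs for Gaussian data. Let $n$ be a multiple of 4, and draw $A_1,\dots,A_K\in\mathbb R^{n\times n/2}$ with independent standard normal entries. Draw pixels $j_1,j_2,\dots$ independently and uniformly from $[n]$, and let $P_t$ set pixels $j_1,\dots,j_t$ to zero. In task $t$, the cluster $i\in[K]$ and the label $y\in\{\pm1\}$ are independent and uniform. The input is $(i,x)$, where

$$x=P_t\big(A_iz+n^{-3}y\mathbf 1\big),\qquad z\sim N(0,I_{n/2}). \tag{3}$$

**Theorem 2.** *Let $\gamma\in(0,1/2)$, $n\ge C/\gamma^2$, $K\ge1$ and $T\le n/4$. For the tasks (3):*

*(a) A single linear layer $(i,x)\mapsto\mathrm{sign}\langle\omega_i,x\rangle$, with $Kn$ jointly chosen weights of $O(\log n)$ bits, has expected error at most $e^{-cn}$ on every task.*

*(b) Every learner with $\mathrm{Acc}\ge\frac12+\gamma$ has budget $B\ge c\gamma^4KnT$.*

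Each new task is described by $\log n$ bits, yet it costs $\Omega(Kn)$ bits of rewriting on average.

### 3.2 Forgetting Analysis

Take the two-class sequence of Theorem 1 and split each task into two consecutive tasks, one per class. Each of the resulting $2T$ tasks has a constant label, so it can be fitted by changing one output bias. The next theorem shows that every sufficiently sparse way of fitting them forgets.

**Theorem 3.** *Consider any model with $W$ weights of $b$ bits and no access to the task identity at test time. Suppose that all but $k$ adaptively chosen weights are frozen during each of these $2T$ tasks, and that each task is fitted to expected error at most $\epsilon$. Then*

$$\frac1T\sum_{t=1}^T EO_{2t-1}\ \ge\ 1-2\epsilon-9\sqrt{\frac{k\,(b+\log(eW/k))}{S}}.$$

The bound covers every importance score for choosing the frozen weights, every regularizer and any amount of replay. The size of the model enters only through $\log W$.

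### 3.3 A Tight Bound on the Budget Using Information Flow

Let the first $l\ge0$ layers be frozen in advance, and let the rest of the network have size $S$. Assume that the output of layer $l$ takes finitely many values, each of positive probability under the reference.

**Definition 4 (Admissible Sequence).** A task sequence is $(\Delta,\eta)$-*admissible* if $\Delta_t^{(l)}\le\Delta$ for all $t$, and some setting $\omega^*$ has error at most $\eta$ on every task.

**Theorem 4.** *For every such network, every $\Delta\ge0$, $\eta\in[0,1]$ and $\epsilon\in(0,1)$, there is a learner with budget*

$$C\Big(S\,(\Delta+\log q)\,\frac{\eta+\epsilon}{\epsilon^2}+T\log\big(2+\tfrac{\eta}{\epsilon}\big)\Big)$$

*that, on every $(\Delta,\eta)$-admissible sequence, achieves $\max_t\mathrm{err}_t(F_t)\le\eta+\epsilon$ with probability at least $0.9$. It uses $O((S+\log T)/\epsilon^2)$ samples per task and keeps nothing between tasks except $R$ and its record. Each $F_t$ is a network of the given architecture.*

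Let $B^*(S,T,\Delta,\epsilon)$ be the least budget with the following property. For every two-class network of size $S$ and every reference, some learner with this budget achieves $\max_t\mathrm{err}_t(F_t)\le\epsilon$, with probability at least $0.9$, on every $(\Delta,\epsilon/2)$-admissible sequence of $T$ tasks.

**Theorem 5.** *For all $S\ge C$, $1\le T\le S/\log^2S$, $\Delta\ge1$ and $0<\epsilon\le c$,*

$$c\,S\min\Big\{T,\frac\Delta\epsilon\Big\}\ \le\ B^*(S,T,\Delta,\epsilon)\ \le\ C\,S\min\Big\{T,\frac\Delta\epsilon\Big\}.$$

*The lower bound already holds for constant-depth ReLU networks.*

The learner of Theorem 4 takes exponential time. In general it cannot be made efficient. Call a learner *efficient* if its updates are binary strings, and both its update rule and the map $(R,M_t,x)\mapsto F_t(x)$ run in time polynomial in $S$.

**Theorem 6.** *Assume that one-way functions secure against polynomial-size circuits exist. For every large perfect square $S$ there is a random sequence of $T=S$ two-class tasks with $\Delta_t^{(0)}=0$, and a network with polynomially many connections and size $O(S)$, such that:*

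*(a) An efficient learner that overwrites this network always has zero error on all tasks seen so far.*

*(b) Every efficient learner with $\mathrm{Acc}\ge3/4$ writes at least $ST/20$ bits in expectation.*

On the same tasks, Theorem 4 needs only $O(S)$ bits at constant $\epsilon$.

### 3.4 Key Components to Prove Theorems

*Theorems 1 and 3.*

**(I)** Each pixel failure makes some of the information in the record obsolete. The obsolete amounts telescope, so their sum is at most $B$.

**(II)** Inputs are randomized along the dual of an error-correcting code. Every informative Fourier component then involves at least a quarter of the pixels.

**(III)** The learner cannot foresee the next failures. A spectral argument shows that they destroy essentially as much information as its current classifier needs, however that information is stored.

*Theorem 2.*

**(I)** Detecting the small class shift forces the square root of the posterior input density to have mass at high frequencies.

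**(II)** Half of the latent factors act as a code, which spreads these frequencies over many pixels.

**(III)** A constant amount of information about a pixel's value implies $\Omega(n)$ bits about the corresponding row of $A_i$.

*Theorems 4 and 5.*

**(I)** A synthetic example can be selected from a shared stream of reference activations using $O(1+\Delta)$ bits.

**(II)** Multiplicative weights needs $O(S(\eta+\epsilon)/\epsilon^2)$ such examples over the entire sequence.

**(III)** Placing the tasks of Theorem 1 on an event of probability $4\epsilon$ gives the matching lower bound.

*Theorem 6.* Each task looks random when it arrives, and the next task reveals its short seed.

## 4 Related Work

**Catastrophic Forgetting:** Rates of forgetting under unrestricted sequential training are known for linear and convex models [16, 17, 18], and locally for homogeneous networks [19]. He, Bai and Yang [13] compare the forgetting of specific frozen and unfrozen training schemes. These works analyze particular update rules, while our lower bounds cover all rules. Our questions come from [1], but we do not use its theorems.

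**Continual Learning:** The closest lower bound is that of Chen, Papadimitriou and Peng [6], who show that the memory of a one-pass learner must grow linearly in $T$. Each of their hard tasks has a constant label, so knowing the task identity removes the difficulty. Other lower bounds concern proper learners [7, 8], streaming memory [9, 10], the information needed to choose a protective low-rank update [11], or independent tasks that exceed the model's capacity [12]. Positive results for growing representations [14, 15] assume specific feature structure. To our knowledge, no earlier work gives tight, architecture-independent bounds on the total size of the updates when one small network solves every task and replay is free.

**Techniques:** Lemma 3 is a relative of the leftover hash lemma [20]. The joint network is a retrieval structure based on random linear systems, as in [21]. Step 1 of Appendix C is analogous to the hyperplane sampling theorem of Klartag and Regev [22]. Step 3 uses a standard decomposition from random matrix theory [23]. Theorem 4 combines multiplicative weights [25], the transmission of examples in distributed learning [26], and the sampling lemma of [27]. Its synthetic examples recall pseudorehearsal [28]. Theorem 6 is in the spirit of the link between one-way functions and the failure of efficient symmetry of information [29].

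## 5 Consequences for Existing Methods

We report no experiments. The following statements come from inserting the budgets of Section 2 into the theorems.

**Pruning and Freezing:** To reach accuracy $1-\gamma$ in Theorem 1, a prune-and-freeze method needs

$$W\ge\frac{(1-2\gamma)ST}{b+\log(T+1)}$$

weights. No allocation of pruning rates among the layers avoids this.

**Low-Rank Adaptation:** Take $K=n$ in Theorem 2. Per-task adapters with $b$-bit entries need rank $\Omega(n/b)$ to beat chance by a constant.

**Layer Freezing:** Suppose the tasks remain jointly solvable to error $\epsilon/2$ after the first $l$ layers are fixed, and let $S_l$ be the size of the remaining layers. For two classes, a budget of $O(S_l(1+\max_t\Delta^{(l)}_t)/\epsilon+T)$ suffices. Neither $S_l$ nor the flow increases with $l$, so this guarantee is best at the deepest such cut.

## 6 Discussion

**In-depth Analysis of Bounds:** Theorem 5 has two regimes. For the first $\Delta/\epsilon$ tasks, one network per task is optimal in the worst case, up to a constant. After that, the cost stops growing throughout the stated range of $T$.

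**Information Flow:** The flow must be measured at a layer that is fixed in advance. The joint network in Theorem 1 has a hidden layer of only $O_\gamma(\log S)$ binary units, so little information flows through it. The cost is nevertheless about $ST$, because the right weights for that layer depend on future tasks.

**Scope:** The lower bounds are worst-case statements about weights of finite precision. They do not assert that common benchmarks are hard, and Theorem 2 uses an inverse-polynomial margin. In Theorem 4, the frozen bits generate the weights for each task through a fixed procedure, and retaining old tasks requires the task identity.

## 7 Conclusion

We have shown that the worst-case price of freezing, relative to joint training, is a factor of order $\min\{T,\Delta/\epsilon\}$. When the flow is unrestricted, no method saves even a constant fraction over separate networks at near-perfect accuracy. Two questions remain open: the optimal budget for tasks drawn independently from one distribution, and which natural task families allow the bound of Theorem 4 to be attained efficiently.

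# Appendices

## A A Telescoping Inequality

**Lemma 1.** *Let $\Omega$ be a random variable that determines $R$. Let $Z_i^t$, for $i\le N$ and $1\le t\le T+1$, be random variables. Suppose that, given $\Omega$, the variables $Z_1^1,\dots,Z_N^1$ are independent and each $Z_i^{t+1}$ is a function of $Z_i^t$. Then every learner with budget $B$ satisfies*

$$B\ge\sum_{t=1}^T\sum_{i=1}^N I(M_t;Z_i^t\mid Z_i^{t+1},\Omega).$$

*Proof.* Condition on $\Omega$ throughout, and write $Z^t=(Z_i^t)_i$. The chain rule gives

$$B\ge I(M_T;Z^1)\ge\sum_t I(M_T;Z^t\mid Z^{t+1})\ge\sum_t\sum_i I(M_t;Z_i^t\mid Z^{t+1},Z^t_{<i}).$$

By independence across $i$, the last summand equals $I(M_t,Z^{t+1}_{-i},Z^t_{<i};Z_i^t\mid Z_i^{t+1})$. This is at least $I(M_t;Z_i^t\mid Z_i^{t+1})$. ∎

## B Proofs of Theorems 1 and 3

### B.1 The tasks

Fix positive integers $w,r,d,m$. Put $Q=2^w$, $q=2^d$ and $n=6(w+r+mT)$, and let $N$ be a multiple of $q$.

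Fix a linear code $\mathcal C_0\subset\mathbb F_2^n$ of dimension $n/6$ whose nonzero words have weight at least $n/4$. It exists by the Gilbert–Varshamov bound, since $1-h_2(1/4)>1/6$, where $h_2$ is the binary entropy.

At each time $t=1,\dots,T+1$, draw $m$ independent uniform pixels. Let $\mathcal C_t$ consist of the words of $\mathcal C_{t-1}$ that vanish on these pixels. Then $\mathcal C_t^\perp$ is spanned by $\mathcal C_{t-1}^\perp$ and the corresponding coordinate vectors.

Independently, draw uniform *keys* $a_1,\dots,a_N\in\mathbb F_2^n$, themselves independent. Give them fixed labels $y_i\in\mathbb F_2^d$, using each label equally often. Task $t$ picks $i$ uniformly and outputs a uniform point of $a_i+\mathcal C_t^\perp$ with label $y_i$.

This proves (a). The labelled supports increase with $t$, which proves the second sentence of (b).

### B.2 The joint network

The trainable weights are a matrix $G\in\mathbb F_2^{(w+r)\times n}$ and matrices $\Theta_1,\dots,\Theta_Q\in\mathbb F_2^{d\times r}$. The network computes $Gx$, reads its first $w$ bits as a bucket $j$ and its last $r$ bits as a tag $\tau$, and outputs $\Theta_j\tau$. It has $(w+r)n+Qrd$ trainable bits.

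This is a constant-depth ReLU network. The parity of an integer in $[0,n]$ is a piecewise linear function computed by $n$ units. Each bucket indicator is one unit with $w$ inputs. The selected matrix $\Theta_j$ is a linear function of the indicators. The product of bits $u,v$ is $\mathrm{ReLU}(u+v-1)$. In total there are $O((w+r)n+Qw+Qrd)$ connections.

**Lemma 2.** *Let $0<\beta\le1/2$ and $N\le(1-\beta)Qr$. Then $\mathbb E\min_\omega\max_{t\le T}\mathrm{err}_t(\omega)\le e^{-\beta^2r/2}$. Moreover, the minimum is zero with probability at least $1-Ne^{-\beta^2r/2}$.*

*Proof.* Since $\dim\mathcal C_T\ge w+r$, we can choose the rows of $G$ to be linearly independent words of $\mathcal C_T$, without looking at the keys. The vectors $Ga_i$ are then independent and uniform. Also $Gx=Ga_i$ for all $x\in a_i+\mathcal C_t^\perp$ and all $t\le T$.

Call a key *bad* if its tag is spanned by the tags of the other keys in its bucket. The remaining tags in each bucket are linearly independent, so $\Theta$ can fit all keys that are not bad.

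A key that shares its bucket with $L$ others is bad with probability at most $\min\{1,2^{L-r}\}\le e^{\beta(L-r)}$. Since $L$ is binomial with mean at most $(1-\beta)r$,

$$\Pr[\text{bad}]\le\exp\big(r[(e^\beta-1)(1-\beta)-\beta]\big)\le e^{-\beta^2r/2}.$$

The last step uses $e^\beta(1-\beta)\le1-\beta^2/2$. Both claims follow. ∎

### B.3 Information destroyed by a failure

Let $E$ be a finite vector space over $\mathbb F_2$, with uniform distribution $\mathsf u$. Let $V$ be a random subspace such that each nontrivial character of $E$ is trivial on $V$ with probability at most $\lambda$. For a distribution $p$ on $E$, define

$$\Lambda(p)=\mathbb E_V\big[\log|V|-H_{Z\sim p}(Z\mid Z+V)\big],$$

where $Z+V$ is the coset of $Z$.

**Lemma 3.** *For every $p$:*

*(i) $\Lambda(p)\ge(1-\lambda)\,\mathrm{TV}(p,\mathsf u)^2$.*

*(ii) For every function $\phi$ on $E$,*

$$\Lambda(p)\ge\sum_y p(\phi=y)\log\frac{p(\phi=y)}{\lambda+\mathsf u(\phi=y)}.$$

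*Proof.* Let $\rho=p/\mathsf u$ and $a=\mathbb E_{\mathsf u}\sqrt\rho$. Let $\mathsf A$ be the operator that averages over cosets of $V$. Then $\Lambda(p)=\mathbb E_V\mathbb E_{\mathsf u}[\rho\log(\rho/\mathsf A\rho)]$.

On each coset of positive mass, Jensen's inequality with weights $\rho/\mathsf A\rho$ gives

$$\mathsf A\Big[\rho\log\frac{\rho}{\mathsf A\rho}\Big]=-2\,\mathsf A\Big[\rho\log\sqrt{\frac{\mathsf A\rho}{\rho}}\Big]\ge-(\mathsf A\rho)\log\frac{(\mathsf A\sqrt\rho)^2}{\mathsf A\rho}.$$

A second application, over $V$ and the cosets with weights $\mathsf A\rho$, gives

$$\Lambda(p)\ge-\log\mathbb E_V\mathbb E_{\mathsf u}(\mathsf A\sqrt\rho)^2.$$

The operator $\mathsf A$ keeps exactly the characters that are trivial on $V$. The squared Fourier coefficients of $\sqrt\rho$ sum to 1, and the constant coefficient is $a$. By Parseval's identity,

$$\Lambda(p)\ge-\log\big(a^2+\lambda(1-a^2)\big). \tag{4}$$

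The right side is at least $(1-\lambda)(1-a^2)$. The standard inequality $\mathrm{TV}(p,\mathsf u)^2\le1-a^2$ now gives (i).

For (ii), let $p^y$ be $p$ conditioned on $\phi=y$. Since $H(Z\mid Z+V)\le H(\phi(Z))+H(Z\mid Z+V,\phi(Z))$,

$$\Lambda(p)\ge\sum_y p(\phi=y)\Lambda(p^y)-H(\phi(Z)).$$

For the distribution $p^y$, Cauchy–Schwarz gives $a^2\le\mathsf u(\phi=y)$. Applying (4) to each $p^y$ proves (ii). ∎

**Lemma 4.** *On the tasks of B.1, every learner with budget $B$ satisfies the following.*

*(i) If $d=m=1$, then $B\ge\frac14NT(\mathrm{Acc}-\frac12)^2$.*

*(ii) If $m=3d$, then $B\ge NT(d\cdot\mathrm{Acc}-2)$.*

*Proof.* Apply Lemma 1 with $Z_i^t=a_i+\mathcal C_t^\perp$, and with $\Omega$ consisting of $R$ and all the pixel draws.

Fix $t$. Condition on $R$, $M_t$ and the draws up to time $t$, which fixes $F_t$. Let $p_i$ be the conditional law of $Z_i^t$ on $E=\mathbb F_2^n/\mathcal C_t^\perp$. The later draws are independent of the keys and the conditioning variables jointly. With $V=\mathcal C_{t+1}^\perp/\mathcal C_t^\perp$, we therefore have

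$$I(M_t;Z_i^t\mid Z_i^{t+1},\Omega)=\mathbb E\,\Lambda(p_i). \tag{5}$$

The characters of $E$ are indexed by the words of $\mathcal C_t$. A nonzero word gives a character that is trivial on $V$ exactly when the next $m$ pixels miss its support. So we may take $\lambda=(3/4)^m$.

Fix a representative $s(z)$ of each coset $z$. A test input from key $i$ is $s(Z_i^t)+\xi$, where $\xi$ is independent and uniform on $\mathcal C_t^\perp$. Condition also on $\xi$, and put $\phi(z)=F_t(s(z)+\xi)$. The conditional accuracy is

$$\alpha=\frac1N\sum_i p_i(\phi=y_i).$$

Its expectation, averaged over $t$, is $\mathrm{Acc}$.

(i) The labels are balanced, so $\frac1N\sum_i\mathsf u(\phi=y_i)=\frac12$. Hence $|\alpha-\frac12|\le\frac1N\sum_i\mathrm{TV}(p_i,\mathsf u)$. Lemma 3(i) and convexity give $\frac1N\sum_i\Lambda(p_i)\ge\frac14(\alpha-\frac12)^2$. Combine this with (5), Lemma 1 and Jensen's inequality.

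(ii) Here $\lambda\le1/q$. The denominators in Lemma 3(ii) therefore sum to at most 2, and they do not depend on $i$. Normalize them to a distribution $\mu$. Let $J$ be uniform on $[N]$, and let $\hat Y=\phi(Z_J^t)$. Then

$$\frac1N\sum_i\Lambda(p_i)\ge\mathbb E_J\,\mathrm{KL}\big(P_{\hat Y\mid J}\,\|\,\mu\big)-1\ge I(\hat Y;J)-1\ge I(\hat Y;y_J)-1\ge d\alpha-2.$$

The last step is Fano's inequality. Take expectations and use (5) and Lemma 1. ∎

### B.4 Proof of Theorem 1

For (1), take $\beta=\gamma/10$, $d=\lceil4/\gamma\rceil$ and $m=3d$. For (2), take $\beta=1/10$ and $d=m=1$.

Put $r_0=4\beta^{-2}\ln S$. Let $Q$ be the largest power of two with $Q(r_0+1)d\le(1-\beta)S$. Let $r=\lfloor(1-\beta)S/(Qd)\rfloor$, so that $w\le r_0\le r\le2r_0+2$. Let $N$ be the largest multiple of $q$ that is at most $(1-\beta)Qr$.

Since $T\le S/\log^2S$, we have $(w+r)n=o(S)$. For large $S$, the network thus has at most $S$ trainable bits and $O(S)$ connections, and $Nd\ge(1-3\beta)S$. Lemma 2 gives (b), because $Ne^{-\beta^2r/2}\le1/S$.

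Lemma 4(ii) gives

$$\mathrm{Acc}\le\frac{B}{(1-3\beta)ST}+\frac\gamma2.$$

Since $3\beta/(1-3\beta)\le\gamma/2$, this implies (1) when $B\le ST$. For $B>ST$, (1) is trivial. Lemma 4(i) with $N\ge0.7S$ gives (2). ∎

### B.5 Proof of Theorem 3

Merge the updates at times $2t-1$ and $2t$. This yields a learner for the unsplit sequence, with classifiers $F_{2t}$ and budget $2\rho ST$, where $\rho=k(b+\log(eW/k))/S$. The classes are balanced, so (2) gives

$$\frac1T\sum_t\mathbb E\big[\mathrm{err}_{2t-1}(F_{2t})+\mathrm{err}_{2t}(F_{2t})\big]\ge1-6\sqrt{2\rho}\ge1-9\sqrt\rho.$$

Subtract $\mathbb E\,\mathrm{err}_{2t}(F_{2t})\le\epsilon$ and $\mathbb E\,\mathrm{err}_{2t-1}(F_{2t-1})\le\epsilon$. ∎

## C Proof of Theorem 2

Put $p=n/4$. In this appendix, information is measured in nats. We use the following bound [24]. For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie in $[\sqrt a-\sqrt{a'}-u,\ \sqrt a+\sqrt{a'}+u]$ with probability at least $1-2e^{-u^2/2}$.

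**Part (a).** Let $\omega_i$ be the orthogonal projection of $\mathbf 1$ onto $\{\omega:P_T\omega=\omega,\ A_i^\top\omega=0\}$. Within the $n'\ge3p$ surviving coordinates, this is a uniformly random subspace of dimension $n'-2p\ge p$. By chi-square concentration, $\|\omega_i\|^2\ge p/2$ with probability $1-e^{-\Omega(n)}$.

On that event, every task has margin $y\langle\omega_i,x\rangle=n^{-3}\|\omega_i\|^2\ge n^{-2}/8$. The entries of $\omega_i$ are at most $\sqrt n$ in absolute value. Rounding them to multiples of $n^{-5}$ changes the output by at most $n^{-9/2}\|x\|$. Finally, $\|x\|\le3n$ with probability $1-e^{-\Omega(n)}$. This proves (a).

**Part (b).** Split $A_i=[A_i',A_i'']$ into two $n\times p$ blocks, and split $z=(z',z'')$ accordingly. Apply Lemma 1 with $Z_i^t=P_tA_i''$ and $\Omega=(R,(A_i')_i,j_1,\dots,j_{T+1})$.

Fix $t$ and $i$, and write $M=M_t$, $A'=A_i'$ and $A''=A_i''$. Until the last step, condition on $R$, all the blocks $A'_1,\dots,A'_K$, and $j_1,\dots,j_t$. Let $\mathcal J$ be the set of surviving pixels. Let $a_j$ be row $j$ of $A''$, and let $a_{-j}$ be the other surviving rows.

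The pixel $j_{t+1}$ is independent and uniform. So the $(t,i)$ term in Lemma 1 is the expectation of

$$\frac1n\sum_{j\in\mathcal J}I(M;a_j\mid a_{-j}). \tag{6}$$

Put $v=P_tA''z''$, viewed in $\mathbb R^{\mathcal J}$, and $\iota_j=I(M,v_{-j};v_j\mid z'')$.

*Step 1: from one pixel value to a row.* We claim that for every integer $1\le s\le p/2-1$,

$$I(M;a_j\mid a_{-j})\ge s\,\iota_j-\frac{s^2}{2p}. \tag{7}$$

Let $\Xi=(M,a_{-j})$. The rows are independent, so the left side equals $I(\Xi;a_j)$, which is finite. Draw independent $\zeta_1,\dots,\zeta_s\sim N(0,I_p)$ and put $V_k=\langle a_j,\zeta_k\rangle$. Data processing and subadditivity of the differential entropy $h$ give

$$I(\Xi;a_j)\ge\sum_{k=1}^s I(\Xi;V_k\mid\zeta_k)-\Big[\sum_{k=1}^s h(V_k\mid\zeta)-h(V_1,\dots,V_s\mid\zeta)\Big].$$

Each term of the first sum is at least $\iota_j$, because $v_{-j}$ is a function of $(a_{-j},z'')$.

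Given $\zeta$, the vector $(V_k)$ is Gaussian, with the Gram matrix of the $\zeta_k$ as its covariance. By Gram–Schmidt, the bracket equals

$$\frac12\sum_{k=0}^{s-1}\mathbb E\ln\Big(1+\frac{\chi_k^2}{\chi^2_{p-k}}\Big)\le\frac12\sum_{k=0}^{s-1}\frac{k}{p-k-2}\le\frac{s^2}{2p},$$

where the two chi-square variables in each term are independent. This proves (7).

*Step 2: three shifts of the input.* Condition further on $(M,z'')$. Let $f$ be the density of $v+P_tA'z'$ on $\mathbb R^{\mathcal J}$. It exists because $M$ is discrete.

By Plancherel's theorem applied to $\sqrt f$, there is a probability measure $\sigma$ such that the squared Hellinger distance under a shift $\delta$ is

$$D(\delta):=1-\int\sqrt{f(x)f(x+\delta)}\,dx=\int\big(1-\cos\langle\xi,\delta\rangle\big)\,d\sigma(\xi).$$

Extend $\xi$ by zeros on the dead pixels, and put $\psi(u)=1-e^{-u^2/(2n^2)}$.

First, the two classes differ by the shift $\delta_0=2n^{-3}P_t\mathbf 1$. If $\alpha$ is the conditional accuracy of $F_t$, then $|2\alpha-1|$ is at most the total variation distance between the classes. Hence

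$$(2\alpha-1)^2\le2D(\delta_0). \tag{8}$$

Second, let $\zeta\sim N(0,I_p)$. A shift by $P_tA'\zeta/n$ is produced by shifting the independent Gaussian $z'$ by $\zeta/n$. By data processing,

$$\int\psi(\|A'^\top\xi\|)\,d\sigma=\mathbb E_\zeta D(P_tA'\zeta/n)\le\frac{\mathbb E\|\zeta\|^2}{8n^2}\le\frac1n. \tag{9}$$

Third, let $\tilde v$ be $v$ with coordinate $j$ replaced by an independent $N(0,\|z''\|^2)$ variable. Let $\mathrm{KL}_j$ be the relative entropy of the law of $v$ from that of $\tilde v$. Its mean over $(M,z'')$ is $\iota_j$. The squared Hellinger distance between these two laws is at most $\mathrm{KL}_j/2$.

For $g\sim N(0,1)$ and $\delta=ge_j/n$, apply data processing and then the Hellinger triangle inequality along $v,\ \tilde v,\ \tilde v+\delta,\ v+\delta$. This gives

$$\int\psi(\xi_j)\,d\sigma=\mathbb E_gD(ge_j/n)\le4\,\mathrm{KL}_j+\frac{1}{4n^2\|z''\|^2}. \tag{10}$$

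*Step 3: high frequencies involve many pixels.* For a small universal $\kappa>0$, the following hold with probability $1-e^{-\Omega(n)}$:

- $\|A'\|\le2\sqrt n$.
- $\|A'^\top\xi\|\ge\frac14\sqrt n\,\|\xi\|$ for every $\xi$ with at most $\kappa n$ nonzero entries.

Both follow from the singular value bound with $u=\sqrt n/8$, using a union bound over at most $(e/\kappa)^{\kappa n}$ supports for the second.

On this event, every $\xi$ satisfies

$$1-\cos\langle\xi,\delta_0\rangle\le\frac{6}{\kappa n}\sum_j\psi(\xi_j)+6\,\psi(\|A'^\top\xi\|)+\frac{338}{n^2}. \tag{11}$$

To see this, note that $\psi(n)>1/3$. So the right side is at least 2 if $\|A'^\top\xi\|\ge n$, or if at least $\kappa n$ coordinates satisfy $|\xi_j|\ge n$.

Otherwise, write $\xi=\xi'+\xi''$, where $\xi'$ has fewer than $\kappa n$ nonzero entries and $\|\xi''\|\le n^{3/2}$. Then $\frac14\sqrt n\|\xi'\|\le n+2n^2$, so $\|\xi\|\le13n^{3/2}$. Thus $|\langle\xi,\delta_0\rangle|\le26/n$, and (11) follows.

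*Step 4: conclusion.* Integrate (11) against $\sigma$ and use (8)–(10). Then average over all the conditioning and over $t$ and $i$. Let $\bar\iota$ be the resulting mean of $\frac1n\sum_{j\in\mathcal J}\iota_j$.

We have $\mathbb E\|z''\|^{-2}=1/(p-2)$, and the exceptional event in Step 3 contributes $e^{-\Omega(n)}$. By Jensen's inequality,

$$4\gamma^2\le(2\,\mathrm{Acc}-1)^2\le C_1\bar\iota+C_1/n$$

for a universal $C_1$. For $n\ge C/\gamma^2$, this gives $\bar\iota\ge c_1\gamma^2$ with a universal $c_1\in(0,1]$.

Take $s=\lfloor c_1\gamma^2p\rfloor$, which lies in $[1,p/2-1]$ when $C$ is large. Lemma 1, (6) and (7) give

$$B\ln2\ge KT\Big(c_1\gamma^2s-\frac{s^2}{2p}\Big)\ge\frac{c_1^2\gamma^4}{4}KTp.\qquad∎$$

## D Proof of Theorem 4

We use the sampling lemma of [27]. Let $\mu,\nu$ be distributions on a finite set with $\mathrm{KL}(\mu\|\nu)<\infty$. Given an infinite stream of independent draws from $\nu$, one can select an index whose draw has law $\mu$. Under a fixed prefix code, the index has expected length at most $\mathrm{KL}(\mu\|\nu)+2\log(\mathrm{KL}(\mu\|\nu)+1)+O(1)$.

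Treat the output of layer $l$ as the input, and let $\nu$ be its reference law. Put $\alpha=\epsilon/8$ and $\theta=\alpha/(\eta+2\alpha)\le1/2$. The object $R$ supplies a fresh random stream for each selection below.

**The learner.** It maintains a distribution $\pi$ on the weight settings, initially uniform. At task $t$ it does the following.

1. Draw samples and compute the empirical error of every $\omega$.
2. Consider the distributions under which every $\omega$ has error within $\alpha$ of its empirical error. Choose one, $\tilde{\mathcal D}_t$, whose input marginal has the least relative entropy from $\nu$. Write $\widetilde{\mathrm{err}}_t$ for error under $\tilde{\mathcal D}_t$.
3. While $\mathbb E_{\omega\sim\pi}\widetilde{\mathrm{err}}_t(\omega)>\eta+4\alpha$, perform a *round*. Draw an example from $\tilde{\mathcal D}_t$, selecting its input with the sampling lemma, and record the index and the label. Multiply $\pi(\omega)$ by $1-\theta$ for each $\omega$ that misclassifies the example, and renormalize.
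4. In a stream of draws from $\pi$, record the index of the first $\omega$ with $\widetilde{\mathrm{err}}_t(\omega)\le\eta+6\alpha$. This setting defines $F_t$.

One flag bit per entry distinguishes Steps 3 and 4. Both $\pi$ and $F_t$ can be recomputed from $(R,M_t)$.

**Error.** By Hoeffding's inequality and a union bound, the stated sample size makes all empirical errors accurate to within $\alpha$, with probability at least $0.95$. Condition on any such samples.

Then $\mathcal D_t$ itself is feasible in Step 2. So the input marginal of $\tilde{\mathcal D}_t$ has relative entropy at most $\Delta$ from $\nu$, and $|\widetilde{\mathrm{err}}_t(\omega)-\mathrm{err}_t(\omega)|\le2\alpha$ for every $\omega$. Hence $\mathrm{err}_t(F_t)\le\eta+8\alpha=\eta+\epsilon$.

**Length.** In one round, let $e^*\in\{0,1\}$ indicate that $\omega^*$ errs, and let $\bar e$ be the $\pi$-mass of the settings that err. The quantity $\ln\pi(\omega^*)$ increases by

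$$e^*\ln(1-\theta)-\ln(1-\theta\bar e)\ge\theta\bar e-\theta(1+\theta)e^*.$$

Given the past, this has expectation at least $\theta(\eta+4\alpha)-\theta(1+\theta)(\eta+2\alpha)=\alpha\theta$.

Now $\ln\pi(\omega^*)$ starts at or above $-S\ln2$ and never exceeds 0. Summing the expected increments shows that the expected number of rounds over all tasks is at most

$$\frac{S\ln2}{\alpha\theta}=O\Big(\frac{S(\eta+\epsilon)}{\epsilon^2}\Big).$$

Each round records $O(\Delta+\log q)$ bits in conditional expectation.

By Markov's inequality, each draw in Step 4 succeeds with probability at least $2\alpha/(\eta+6\alpha)$. So that step records $O(\log(2+\eta/\epsilon))$ bits in expectation.

Let $B_0$ be 20 times the resulting bound on the expected total length. The learner stops writing, and predicts a fixed label, if it would exceed $B_0$ bits. This happens with probability at most $0.05$. A tuple of $T$ strings of total length at most $B_0$ has a prefix encoding with at most $2B_0+T$ bits, which gives the stated budget. ∎

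## E Proof of Theorem 5

**Upper bound.** Recording an optimal weight setting for each task has budget $ST$. Theorem 4, with both of its error parameters set to $\epsilon/2$, has budget $O(S\Delta/\epsilon+T)$. This is $O(S\Delta/\epsilon)$ because $T\le S$.

**Lower bound.** Let $T'=\min\{T,\lfloor\Delta/(8\epsilon)\rfloor\}$. Use the construction of B.1 with $T'$ tasks, $d=m=1$ and $r=64$. Let $Q$ be the largest power of two with $64Q\le S/2$, and let $N=32Q\ge S/8$. For large $S$, the network of B.2 has at most $S$ trainable bits.

We need two events, each of probability at least $0.99$.

First, Lemma 2 with $\beta=1/2$ and Markov's inequality show that some weight setting has error at most $1/8$ on all tasks, except with probability $8e^{-8}$.

Second, let $p_0$ be the empirical distribution of the cosets $a_i+\mathcal C_0^\perp$, in a space of $2^{n/6}=2^{64+T'}Q$ points. By data processing and Jensen's inequality, each input law has relative entropy at most $\log(2^{n/6}\sum_zp_0(z)^2)$ from the uniform law. The argument of this logarithm has mean at most $2^{n/6}/N+1\le2^{64+T'}$. So all these relative entropies are at most $T'+71$, except with probability $2^{-7}$.

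Now add a flag pixel. With probability $4\epsilon$, the flag is 1 and the example comes from the task above. Otherwise the flag is 0, the other pixels are uniform, and the label is 0. The joint network multiplies its output by the flag. Repeat the last task until there are $T$ tasks.

Take $l=0$, and let the reference have a Bernoulli$(4\epsilon)$ flag and independent uniform pixels. On the two events above, the joint error is at most $\epsilon/2$, and the flow is at most $4\epsilon(T'+71)\le\Delta$ when $c$ is small. So the sequence is admissible with probability at least $0.98$.

Take a learner that attains $B^*$, and restrict its classifiers to inputs with flag 1. This gives a learner for the original $T'$ tasks, with the same budget. Whenever the first learner succeeds, the restricted one has error at most $1/4$ on every task. Hence its accuracy is at least $3/4-0.1-0.02=0.63$. Lemma 4(i) gives

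$$B^*\ge\tfrac14(0.13)^2NT'\ge cS\min\{T,\Delta/\epsilon\}.\qquad∎$$

## F Proof of Theorem 6

Let $S=\kappa^2$. By [20], the assumption gives a polynomial-time map $\mathcal G:\{0,1\}^\kappa\to\{0,1\}^S$ whose output on a uniform seed is indistinguishable from uniform by polynomial-size circuits.

Draw a uniform seed $s_T$. For $t=T,\dots,1$, put $g_t=\mathcal G(s_t)$, and let $s_{t-1}$ be the first $\kappa$ bits of $g_t$. Task $t$ has a uniform input $x\in[S]$ and label $g_t(x)$. With the uniform reference, its flow is zero.

(a) The network stores $(t,g_t)$ in its trainable bits. A fixed polynomial-size circuit regenerates any earlier task by iterating $\mathcal G$, and ReLU units simulate its gates. The learner simply overwrites the stored pair.

(b) A hybrid argument with at most $T$ steps shows that each $g_t$ is indistinguishable from uniform. Fix $t$. Given any string $g$ in place of $g_t$, one can efficiently construct tasks $1,\dots,t$, run the learner, and compute both $|u_t|$ and $\mathrm{err}_t(F_t)$. These quantities are polynomially bounded. Their expectations therefore change negligibly when $g_t$ is replaced by a uniform $g$.

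For uniform $g$, the pair $(R,M_{t-1})$ depends on $g$ only through its first $\kappa$ bits. Also $H(u_t)\le2\,\mathbb E|u_t|+1$. Fano's inequality for each bit of $g$, together with concavity of $h_2$, gives

$$S\big(1-h_2(\mathbb E\,\mathrm{err}_t(F_t))\big)\le I(g;R,M_t)\le\kappa+2\,\mathbb E|u_t|+1.$$

The inequality between the two outer terms thus holds for the actual tasks, up to an additive $o(1)$. Sum over $t$ and use concavity again. Since $1-h_2(1/4)>0.18$ and $\kappa=\sqrt S$, we obtain $\sum_t\mathbb E|u_t|\ge ST/20$ for large $S$. ∎
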